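# Active Identification of Linear Dynamical Systems at Every Horizon: The Price of Not Knowing the System

Claude

*Autonomous unpublished manuscript*

## Abstract

The best input for identifying a linear dynamical system depends on the system. Existing adaptive algorithms catch up with an oracle that knows it, but only for stable systems and after a burn-in polynomial in the dimension and the mixing time. We compare learner and oracle at every horizon. We give a model-free algorithm that, on one trajectory and in $\tilde O((p+\kappa)k)$ steps, excites the system as well as any oracle can in $k$ steps. Here $p$ is the number of inputs, and $\kappa$ counts the eigenvalues that $k$ steps cannot resolve. For well-conditioned controllable systems $\kappa=\tilde O(p)$, so the state dimension enters only logarithmically and the mixing time not at all. Marginally stable systems are included. We also prove that an overhead of $p^{1-c}$ is necessary for every $c>0$, even for stable systems. The price of not knowing the system is therefore essentially the number of inputs.

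## 1 Introduction

We consider the system
$$x_{t+1}=Ax_t+Bu_t+\eta_t,\qquad x_0=0,\qquad \eta_t\overset{iid}{\sim}\mathcal N(0,\sigma^2I),$$
where $A\in\mathbb R^{d\times d}$ is unknown and $B\in\mathbb R^{d\times p}$ is known. A learner chooses inputs for $T$ steps, subject to $\mathbb E\sum_{t<T}\|u_t\|^2\le\gamma^2T$ with $\gamma>0$, and then estimates $A$ in spectral norm.

Wagenmaker and Jamieson (2020) showed that this problem is governed by the smallest eigenvalue of the covariates $\Sigma_T=\sum_{t<T}x_tx_t^\top$. The natural benchmark is thus
$$\Lambda_k=\sup\Big\{\lambda_{\min}(\mathbb E\Sigma_k):\ \mathbb E\textstyle\sum_{t<k}\|u_t\|^2\le\gamma^2k\Big\},$$
where the policy may know $A$ and may use feedback.

Their algorithm, like its successors, estimates $A$ until the estimate is good enough to plan with, and waits for transients to die out. This settles the problem, up to constants, for a fixed stable system and a long experiment. It says little about large or lightly damped systems, where the burn-in can far exceed the time the oracle needs. These are also the systems on which input design gains the most.

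We ask how long a learner needs to collect what the oracle collects in $k$ steps, for arbitrary $k$. Our contributions are as follows.

- **An upper bound at every horizon.** One algorithm reaches $\lambda_{\min}(\Sigma_T)\ge\Lambda_k$ once $T\ge\tilde O((p+\kappa_k)k)$. It needs no resets and no strict stability, and it never fits a model.
- **A nearly matching lower bound.** On some stable systems with $\kappa_k=O(p)$, every learner with $p^{1-c}k$ steps has polynomially larger error than the oracle has after $k$ steps.

### 1.1 Related Works

Adaptive input design is asymptotically as accurate as oracle design (Gerencsér et al., 2017). Finite time versions are due to Wagenmaker and Jamieson (2020) and, for general tasks and with an efficient algorithm, Wagenmaker et al. (2021). Both assume $\rho(A)<1$ and require a system-dependent polynomial burn-in. Ito and Proutiere (2026) obtain the sharp dimension dependence at high accuracy for stable systems and conditionally centered inputs, using a reset. Chatzikiriakos et al. (2025a,b) treat finite hypothesis classes and ARX models. Bounds without mixing are known for passive excitation (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019).

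The lower bounds in this literature largely follow Jedra and Proutiere (2019) and also hold for an oracle, so they cannot measure the cost of not knowing $A$. We know of no earlier lower bound on that cost, and no earlier upper bound on it that is free of the state dimension.

Several ingredients are borrowed:

- Multiplicative updates of a design go back to Silvey et al. (1978). Model-free iteration on a physical system appears in Wahlberg et al. (2010).
- Truncation by an analytic multiplier comes from the interpolation theory of Hardy spaces (see Kislyakov, 1999). Lemma B.2 is an elementary case of Helson and Szegő (1960).
- The sum defining $\kappa_k$ appears in the variance formulas of Ninness and Hjalmarsson (2004).
- We use an elliptical potential count (Abbasi-Yadkori et al., 2011) and the rotation argument from matrix–vector query complexity (Braverman et al., 2020).

### 1.2 Notation

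Unless quantified otherwise, $c,C$ are positive universal constants. Integrals are over the circle with measure $d\omega/2\pi$, and $*$ is convolution. We write $\|Z\|_V^2=\operatorname{tr}(ZVZ^*)$.

Given $T$ and $\delta\in(0,1)$, let $L$ be any integer, larger than a universal constant, with
$$e^L\ \ge\ \frac{Tdp}{\delta}\Big(1+\frac{\gamma\|B\|}{\sigma}\Big)\max_{0\le t\le T}\|A^t\|. \tag{1}$$
The notation $\tilde O$ hides powers of $L$. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $A$ and $r=e^{-1/k}$, let
$$\kappa_k=\frac1k\max_\omega\sum_{i=1}^d\frac{1-r^2|\lambda_i|^2}{|1-re^{\mathrm i\omega}\lambda_i|^2},$$
with $\kappa_k=\infty$ if $r\rho(A)\ge1$. For $\rho(A)\le1$, each eigenvalue within $1/k$ of $e^{-\mathrm i\omega}$ contributes a constant, and more distant ones contribute less.

## 2 Main Results

We state the algorithm in units where $\sigma=\gamma=1$. It tries each dyadic time scale $k$, with $r=e^{-1/k}$ and $N=L^2k$.

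**Episodes.** An episode is a block of $N$ consecutive steps. The states of episode $j$ are $x_{j,0},\dots,x_{j,N-1}$. The input is specified by a symmetric measure $b$ on the circle of mass at most one, and is zero except at local times $k\le t<2k$. There its coordinates are fresh independent stationary centered Gaussian sequences with spectral density $(\Psi*b)/p$, where
$$\Psi(\omega)=\operatorname{Re}\,(1-re^{\mathrm i\omega})^{-(1-1/L)}.$$
This kernel is positive and even, and has integral one. The episode contributes
$$X_j=\sum_{t<N}r^{2t}x_{j,t}x_{j,t}^\top .$$

**Measured spectra.** Partition the circle into $4k$ equal arcs $I$ with centers $\omega_I$. Let $S$ be a sum of $L^2$ independent variables, each uniform on $\{0,\dots,k/L^2-1\}$. For $\omega\in I$, define the tapered transform
$$y_j(\omega)=\mathbb E_S\Big[e^{\mathrm i(\omega_I-\omega)S}\sum_{t=S}^{N-1}(re^{\mathrm i\omega})^tx_{j,t}\Big]. \tag{2}$$
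The expectation is a finite sum, which the algorithm computes.

> **Algorithm 1.** Input: $T,L$.
>
> For $k=L^2,2L^2,4L^2,\dots$, as long as $n:=\lfloor T/(4L^{38}k)\rfloor\ge1$, set $V\leftarrow I$ and $\nu\leftarrow\lceil n/(100L^{13})\rceil$. Then run one *stage* for each $m=d,\lfloor d/2\rfloor,\lfloor d/4\rfloor,\dots,1$.
>
> At the start of a stage, let $P$ project onto the $m$ bottom eigenvectors of $V$, and let $b$ be uniform with mass $1/2$. Then run $L^{30}$ *rounds*:
>
> 1. Play $L^4$ *batches* of $n$ episodes with measure $b$. After each episode set $V\leftarrow V+X_j$.
> 2. In the last batch, the *test batch*, compute $s_{j,I}=\int_I\|PV_j^{-1}y_j\|^2$, where $V_j$ is the value of $V$ before episode $j$. Let $\hat s_I$ be the $\nu$-th largest of these $n$ scores.
> 3. For each $I$, add mass $\hat s_I/(4L^{30}\sum_{I'}\hat s_{I'})$ to $b$ at each of $\pm\omega_I$, with $0/0=0$.
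>
> Play zero for the remaining time, and return the least squares estimate $\hat A$.

There are at most $2L$ scales and $2L$ stages per scale, so the schedule fits in $T$ steps. The energy constraint holds because $b$ has mass at most one. The computation consists of polynomially many operations of linear algebra and integrals of trigonometric polynomials.

### 2.1 Finite Time Performance of Algorithm 1

**Theorem 2.1.** *Let $A,B$ be arbitrary and let $L$ satisfy (1). For every $k$ such that*
$$T\ \ge\ L^{90}(p+\kappa_k)\,k,$$
*with probability at least $1-2\delta$, Algorithm 1 satisfies*
$$\lambda_{\min}(\Sigma_T)\ \ge\ \frac{T}{L^{90}pk}\,\Lambda_k\ \ge\ \Lambda_k,\qquad \|\hat A-A\|\le\sigma L^{46}\sqrt{\frac{dpk}{T\Lambda_k}} .$$

We have not tried to optimize the power of $L$. The theorem describes scaling and is not a practical numerical bound.

### 2.2 Necessity of the Factor $p$

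**Theorem 2.2.** *Fix $c\in(0,1)$. For infinitely many $p$, with $d=p+1$, $k=3d$ and $\sigma=1$, there are $B,\gamma$ with $\gamma\|B\|\le p^{500}$, and a distribution on matrices with $\rho(A)=1-1/d$, for which the following hold. Probabilities include the draw of $A$.*

*(a) With probability $1-o(1)$, we have $\sup_t\|A^t\|\le2$, and an admissible open-loop input depending on $A$ gives $\lambda_{\min}(\Sigma_k)\ge p^{90}$ and least squares error at most $p^{-40}$.*

*(b) Every learner with $T\le p^{1-c}k$ has $\lambda_{\min}(\Sigma_T)\le p^6$ and $\|\hat A-A\|\ge p^{-4}$ with probability $1-o(1)$. This holds for any estimator, even if the learner knows the distribution.*

The oracle in (a) attains its covariates on the realized trajectory, not only in expectation. For these systems $\kappa_k=O(p)$, and $L=O(\log p)$ at polynomial horizons and constant $\delta$. So the overhead in Theorem 2.1 is optimal up to $p^{o(1)}$.

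## 3 Interpreting the Results

**Proposition 3.1.** *Suppose $T\ge2Lk$.*

*(a) Always $\kappa_k\le6d$.*

*(b) If every disc of radius $s\ge1/k$ centered on the unit circle contains at most $\chi ks$ eigenvalues, then $\kappa_k\le C\chi L$.*

*(c) If $\sum_{t<k}A^tBB^\top(A^t)^\top\succeq e^{-L}\|B\|^2I\succ0$, then $\kappa_k\le CpL$.*

Under (c), the learner matches the oracle in $\tilde O(pk)$ steps. With a single input the overhead is polylogarithmic.

The next result compares Algorithm 1 with procedures that already know $A$ to accuracy $O(\epsilon)$.

**Corollary 3.2.** *Let $A=A_0+300\,\epsilon\, d^{-1/2}G$, where $A_0$ and $\epsilon>0$ are arbitrary and $G$ has independent standard Gaussian entries. Suppose some $k$-step procedure, which may know $A_0$ and $\epsilon$, has error at most $\epsilon$ with probability $0.99$. Then, for at least 96% of the draws of $A$, Algorithm 1 has error at most $\epsilon$ with probability $1-2\delta$ whenever (1) holds and $T\ge L^{93}(p+\kappa_k)k$.*

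**Example 3.3 (a lossless ring).** Let $A$ be the cyclic shift and $B=e_1$. For $k\ge3d$, Proposition 3.1(b) gives $\kappa_k=\tilde O(1)$. An impulse of size $\gamma\sqrt d$ every $d$ steps gives amplitude $j\gamma\sqrt d$ on the $j$-th lap, so $\Lambda_k\ge c\gamma^2k^3/d^2$. Once $T\ge\tilde O(d)$, Algorithm 1 therefore achieves
$$\|\hat A-A\|=\tilde O\big((\sigma/\gamma)(d/T)^{3/2}\big).$$
Under white inputs, $\mathbb E\lambda_{\min}(\Sigma_T)\le(\sigma^2+\gamma^2/d)T^2$, which grows more slowly by a factor $T$.

## 4 Proof Sketch of Theorem 2.1

A halving argument reduces the problem to making $J=\operatorname{tr}(PV^{-1})$ small in each stage. The rows of $Z=PV^{-1}$ describe the directions that still lack excitation.

**Controlling transients without waiting.** The free response left by earlier episodes may be huge and may never decay. On one arc, however, it essentially lies in a subspace of dimension $\tilde O(\kappa_k)$. In all but $\tilde O(\kappa_k)$ episodes of a batch it is thus dominated by earlier data. The quantile $\hat s_I$ discards the exceptions.

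**Finding the useful frequencies.** If the gain from the input to $Zx$ is often large on an arc, the input energy there doubles. This can happen only $O(L)$ times. So when $J$ stalls, there is an episode in which the high-gain arcs carry little of the spectrum of $Zx$.

**Bounding the oracle.** The oracle could still put all its energy on those few arcs. We replace $Z$ by $Z\varphi(rA)$, where $\varphi$ is analytic and very small on them. Time invariance turns this into a filtering operation, which removes the high gains and changes $Z$ only slightly. The resulting matrix is poorly excited by every input, which bounds $\Lambda_k$ in terms of $1/J$. This step makes the number of rounds polylogarithmic in $d$.

## 5 Discussion

Several questions remain.

- **The term $\kappa_k$.** Some such term is needed for the benchmark $\Lambda_k$. If $A=I$ and $B=0$, then $\Lambda_k\asymp\sigma^2k^2$, while $\mathbb E\lambda_{\min}(\Sigma_T)\le C\sigma^2T^2/d$ for $T\ge d$. To see this, take a direction orthogonal to the states at $d/2$ equally spaced times. We do not determine the right dependence on $\kappa_k$.
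- **Long horizons.** After their burn-in, earlier algorithms for stable systems lose only a constant. Interpolating sharply between that regime and ours is open.
- **The factor $L$.** It includes the logarithm of the transient growth of $A$, so long Jordan blocks can bring back a dependence on $d$. It also includes $\log(1/\delta)$, so we do not recover the limit $\delta\to0$.

## Appendix A. Notation

We use three published bounds.

- **(F1)** (Tropp, 2012.) If $G\in\mathbb R^{d_1\times d_2}$ has centered jointly Gaussian entries, then $\mathbb P(\|G\|\ge t)\le(d_1+d_2)e^{-t^2/2v}$, where $v=\max(\|\mathbb EGG^\top\|,\|\mathbb EG^\top G\|)$.
- **(F2)** (Davidson and Szarek, 2001.) If the entries are independent standard Gaussians and $d_1\ge d_2$, then all singular values are within $\sqrt{d_2}+t$ of $\sqrt{d_1}$ with probability at least $1-2e^{-t^2/2}$.
- **(F3)** (Abbasi-Yadkori et al., 2011; Sarkar and Rakhlin, 2019.) For $\sigma=1$ and any policy, with probability at least $1-\delta$,
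$$\Big\|(\Sigma_T+I)^{-1/2}\sum_{t<T}x_t\eta_t^\top\Big\|^2\le C\big(d+\log\det(\Sigma_T+I)+\log(1/\delta)\big).$$

In Appendices B and D we rescale so that $\sigma=\gamma=1$, and fix a scale $k$ with $T\ge2Lk$. Write $\kappa=\kappa_k$ and $\zeta=re^{\mathrm i\omega}$. By (1) and submultiplicativity,
$$\|A^t\|\le e^{L+t/(2k)}\quad\text{for all }t\ge0. \tag{3}$$
Call a quantity *negligible* if its norm is at most $e^{-cL^2}$. It stays negligible after multiplication by $e^{CL}$. By (3), $\sum_{t\ge N-k}r^t\|A^t\|$ is negligible. Define
$$R(\omega)=(I-\zeta A)^{-1},\qquad \Gamma=\int RR^*=\sum_{t\ge0}r^{2t}A^t(A^t)^\top .$$
Then $\|R\|\le e^{CL}$ and $I\preceq\Gamma\preceq e^{CL}I$.

Let $K(\omega)=|1-re^{\mathrm i\omega}|^{-1}\asymp\min(k,1/|\omega|)$ on $[-\pi,\pi]$. We have $\int K\le CL$, and $K$ changes by at most a constant factor over distances $O(1/k)$.

For one episode put $U(\omega)=\sum_t\zeta^tu_t$. Each coordinate of $U(\omega)$ has variance
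$$a=(\Phi*\Psi*b)/p,\qquad \Phi(\omega)=\Big|\sum_{t=k}^{2k-1}\zeta^t\Big|^2\asymp K(\omega)^2 .$$
The function $E(\omega)=(1-re^{\mathrm i\omega})^{-(1-1/L)}$ has only nonnegative frequencies. Its argument is at most $(1-1/L)\pi/2$ in absolute value, so $\Psi\ge|E|/L\ge cK/L$. Hence:

- **(P1)** $ck/p\le a\le k^2/p$, and $a$ varies by at most a constant factor on each arc.
- **(P2)** Adding mass $\theta$ to $b$ at $\omega_I$ increases $a(\omega_I)$ by at least $c\theta k^2/(pL)$.
- **(P3)** $a=\operatorname{Re}\mathcal E$, where $\mathcal E=(\Phi*E*b)/p$ has only nonnegative frequencies and $|\mathcal E|\le La$.

Let
$$M_I=\int_IR\,(kI+aBB^\top)R^*,\qquad M=\sum_IM_I .$$
The matrix $M$ is real, and $M\succeq k\Gamma$.

The state $x_{j,t}$ is the sum of a *free* part $A^tx_{j,0}$ and a *fresh* part caused by the episode's own input and noise. Let $X_j^\circ$ be defined like $X_j$, but from the fresh part. Jensen's inequality and Parseval's identity give
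$$\int y_jy_j^*\preceq X_j, \tag{4}$$
and the same holds for the fresh parts.

## Appendix B. Algorithm 1 Performance Results

Assume for now that $n\ge L^{20}(p+\kappa)$. The following five lemmas are proved in Appendix D.

**Lemma B.1.** *Let $0\prec V^0\preceq V^1\preceq\cdots$, let $m_i=\lfloor d/2^i\rfloor$, and let $P_i$ project onto the $m_i$ bottom eigenvectors of $V^i$. Put $s=\lfloor\log_2d\rfloor+1$. If $\operatorname{tr}(P_i(V^{i+1})^{-1})\le\theta m_i/2$ for all $i<s$, then $(V^s)^{-1}\preceq s\theta I$.*

**Lemma B.2.** *Let $Q\succeq0$, let $\bar a$ satisfy (P3), and put*
$$W=\int R(Q+\bar aBB^\top)R^*,\qquad f_Z(\omega)=\operatorname{tr}\big(ZR(Q+\bar aBB^\top)R^*Z^*\big).$$
*If $g$ is analytic near the closed unit disc, then $\|Zg(rA)\|_W^2\le L^2\int|g(e^{-\mathrm i\omega})|^2f_Z$. If $\bar a=0$, the factor $L^2$ can be dropped.*

**Lemma B.3.** *For each batch and arc $I$, fix an integer $n'\ge L^6$ and a rule which, before each episode $j$, selects a matrix $Z_j$ and decides whether to mark $j$. With probability at least $1-\delta$:*

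*(a) All states have norm at most $e^{CL}$.*

*(b) In every batch, $\sum_jX_j^\circ\preceq CL\,nM$.*

*(c) For every batch and arc with at least $n'$ marked episodes, at least $n'/48$ of those episodes satisfy $\int_I\|Z_jy_j\|^2\ge c\|Z_j\|_{M_I}^2$.*

We work on this event. The rules are given where they are used.

For a real matrix $P$ and a positive definite sequence $V_{j+1}=V_j+X_j$, write
$$Z_j=PV_j^{-1},\qquad J_j=\operatorname{tr}(PV_j^{-1}P^\top)=\|Z_j\|_{V_j}^2,\qquad s_{j,I}=\int_I\|Z_jy_j\|^2 .$$
For $i\le j$, expanding the square gives
$$\|Z_i-Z_j\|_{V_i}^2=J_i-2J_j+\|Z_j\|_{V_i}^2\le J_i-J_j. \tag{5}$$

**Lemma B.4.** *In every batch, certain pairs $(j,I)$ can be designated as calm so that the following hold. For each arc, at most $C\kappa L^6\le\nu/2$ episodes are not calm. If $V_j\succeq nM$ at the start of the batch, then for every $P$ and every $j$ in the batch,*
$$\sum_{I:\,(j,I)\text{ calm}}s_{j,I}\le CL\,(J_j-J_{j+1}).$$

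**Lemma B.5.** *In every round, the episodes before the test batch satisfy $\sum_jX_j\succeq nM$.*

### B.1 Progress in One Stage

**Proposition B.6.** *At the end of the stage of rank $m$, $\operatorname{tr}(PV^{-1})\le CL^{48}mp/(n\Lambda_k)$.*

*Proof.* Let $\vartheta=L^{-13}$. Divide the stage into $L^{15}$ windows of $L^{15}$ rounds. Since $e^{-CL}\le J_j\le d$, there is a window, other than the first, during which $J_j$ decreases by at most a fraction $\vartheta$. Let $V_0,Z_0,J$ be the values at its start. It suffices to bound $J$.

**Step 1: each arc rarely has high gain.** Put $\mu=pL^{46}/(kn)$. Call $I$ *steep* at a test episode $j$ if
$$4k\int_I\|Z_jRB\|_F^2>\mu J_j .$$
This is determined before the episode. In test batches we apply Lemma B.3(c) with the steep episodes marked and $n'=\lceil\vartheta n/2\rceil$.

Consider a test batch in the window. Lemma B.5 allows us to use Lemma B.4. At least $\nu/2$ of the $\nu$ largest scores on each arc are calm, so
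$$\sum_I\hat s_I\le CLJ/\nu .$$
Suppose $I$ is steep in at least $\vartheta n/2$ episodes of the batch. By Lemma B.3(c) and (P1), at least $\vartheta n/96\ge\nu$ of its scores are at least $c\,a(\omega_I)\mu J/k$. Hence so is $\hat s_I$. By (P2), the update increases $a(\omega_I)$ by at least
$$\frac{ck^2}{pL}\cdot\frac{a(\omega_I)\mu\nu}{kL^{31}}\ \ge\ cL\,a(\omega_I)\ \ge\ a(\omega_I).$$
By (P1), $a(\omega_I)$ can double at most $2L$ times in a stage. So each arc is steep in at most a fraction $\vartheta/2+2L^{-14}\le\vartheta$ of the test episodes in the window.

**Step 2: a spectral representation of $V_0$.** With sums over all episodes at this scale before the window, set
$$Q=\sum_i(kI+x_{i,0}x_{i,0}^\top),\qquad \bar a=\sum_ia_i,$$
and define $W,f_Z$ as in Lemma B.2. Then $W=\mathbf F+\mathbf M$. Here $\mathbf F=\sum_i\int Rx_{i,0}x_{i,0}^\top R^*$ is the untruncated weighted Gram matrix of the free parts, and $\mathbf M\succeq I$ is the sum of the episodes' matrices $M$.

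Lemma B.3(b) gives $\sum_iX_i^\circ\preceq CL\mathbf M$, and Lemma B.5 gives $\mathbf M\preceq L^4V_0$. Splitting states into free and fresh parts gives
$$V_0\preceq I+2\mathbf F+2\sum_iX_i^\circ,\qquad \mathbf F\preceq 2V_0+2\sum_iX_i^\circ+I,$$
where the last $I$ absorbs the negligible tails $t\ge N$. Therefore
$$V_0\preceq CL\,W,\qquad W\preceq CL^5V_0. \tag{6}$$
In particular, $\int K*f_{Z_0}\le CL^6J$. By Step 1 and averaging, there is a test episode $j$ in the window for which the union $\Omega$ of the steep arcs satisfies
$$\int_\Omega K*f_{Z_0}\le C\vartheta L^6J. \tag{7}$$

**Step 3: analytic truncation.** For a large universal constant $C_1$, define
$$h(z)=C_1L\int_\Omega\frac{1+rze^{\mathrm i\omega'}}{1-rze^{\mathrm i\omega'}}\,\frac{d\omega'}{2\pi},\qquad\varphi=e^{-h},\qquad Z'=Z_j\varphi(rA).$$
Inside integrals, $h$ and $\varphi$ are evaluated at $e^{-\mathrm i\omega}$. The real part of the kernel is a Poisson kernel. So $|\varphi|\le1$ everywhere, and $|\varphi|\le e^{-cC_1L}$ on $\Omega$. Moreover,
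$$|1-\varphi|^2\le|h|^2\le CL^2(K*1_\Omega)^2\le CL^3\,K*1_\Omega .$$
By Lemma B.2 and (5)–(7),
$$\begin{aligned}\|Z_j-Z'\|_{V_0}^2&\le CL^3\int|1-\varphi|^2f_{Z_j}\\&\le CL^3\Big(\int|h|^2f_{Z_0}+\|Z_j-Z_0\|_W^2\Big)\le CL^{12}\vartheta J\le J/16 .\end{aligned}$$
Since $P=V_0Z_0^\top$, Cauchy–Schwarz gives $|\operatorname{tr}((Z_j-Z')P)|\le J/4$. Also $\operatorname{tr}(Z_jP)=J_j\ge3J/4$. As $P$ is a projector of rank $m$,
$$\|Z'\|_F^2\ge J^2/(4m). \tag{8}$$

The average of $|\varphi|\,\|Z_jRB\|_F$ over every arc is at most $\sqrt{\mu J}$. Outside $\Omega$ this follows from the definition of steepness. On $\Omega$ it holds for large $C_1$, because $\|Z_jRB\|_F\le e^{CL}\sqrt J$ and $\mu\ge e^{-L}$. Comparing Fourier coefficients,
$$H(\omega):=Z'(I-r^2e^{\mathrm i\omega}A)^{-1}B=\int\frac{\varphi(e^{-\mathrm i\omega'})Z_jR(\omega')B}{1-re^{\mathrm i(\omega-\omega')}}\,\frac{d\omega'}{2\pi}.$$
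Since $K$ varies by a constant factor over an arc, $\sup_\omega\|H(\omega)\|\le CL\sqrt{\mu J}$.

**Step 4: bounding the oracle.** Take any admissible $k$-step policy, with input extended by zero. Write its state as $x_t^u+x_t^\eta$, the responses to the realized input and to the noise. By Parseval, on every sample path,
$$\sum_{t<k}\|Z'x_t^u\|^2\le e^4\sum_{t\ge0}r^{4t}\|Z'x_t^u\|^2\le CL^2\mu J\sum_{t<k}\|u_t\|^2 .$$
By Lemma B.2 with $\bar a=0$, and since $V_j\succeq nk\Gamma$,
$$\mathbb E\sum_{t<k}\|Z'x_t^\eta\|^2\le e^2k\|Z'\|_\Gamma^2\le e^2k\|Z_j\|_\Gamma^2\le e^2J/n .$$
Thus $\Lambda_k\|Z'\|_F^2\le CpL^{48}J/n$. Together with (8), this proves the claim. ∎

### B.2 Proof of Theorem 2.1

Write $k_0$ for the horizon in the theorem. Let $k$ be the smallest number of the form $2^iL^2$ that is at least $k_0$. Then $k\le2L^2k_0$, $T\ge2Lk$ and $\Lambda_k\ge\Lambda_{k_0}$.

For an eigenvalue $\lambda$, put $s=e^{-1/k_0}|\lambda|$ and $s'=e^{-1/k}|\lambda|$. By (3), $1-s'\ge1/(3k)$, and $s'-s\le1/k_0$. The Poisson kernel at radius $s'$ is at most $2(1-s)/(1-s')\le8k/k_0$ times the kernel at radius $s$. Hence $\kappa_k\le8\kappa_{k_0}$, and
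$$n\ge T/(16L^{40}k_0)\ge L^{20}(p+\kappa_k).$$

Proposition B.6 and Lemma B.1 now give $\lambda_{\min}(V)\ge n\Lambda_k/(CL^{49}p)$ at the end of this scale. Lemma B.5 gives $V\succeq2I$, so $\Sigma_T\succeq V-I\succeq V/2\succeq I$. This proves the first bound.

Finally, $\log\det(\Sigma_T+I)\le CdL$ by Lemma B.3(a). So (F3) gives $\|\hat A-A\|^2\le CdL/\lambda_{\min}(\Sigma_T)$, which proves the second. ∎

## Appendix C. Special Cases of Theorem 2.1

We first record an identity. Suppose $\Gamma_Q=\sum_tr^{2t}A^tQ(A^t)^\top\succ0$. Then $Q=\Gamma_Q-r^2A\Gamma_QA^\top$, so $RQR^*=R\Gamma_Q+\Gamma_QR^*-\Gamma_Q$. Hence
$$\operatorname{tr}(\Gamma_Q^{-1}RQR^*)=2\operatorname{Re}\operatorname{tr}R-d=\sum_i\frac{1-r^2|\lambda_i|^2}{|1-\zeta\lambda_i|^2}. \tag{9}$$
The right side does not depend on $Q$, and its maximum over $\omega$ is $\kappa_kk$.

*Proof of Proposition 3.1.* By (3), $1-r|\lambda_i|\ge1/(3k)$. Each term in (9) is at most $2/|1-\zeta\lambda_i|$. This is at most $6k$, and also at most $C/(k^{-1}+|e^{-\mathrm i\omega}-\lambda_i|)$. The first bound gives (a). Summing the second over dyadic distances gives (b).

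For (c), take $Q=BB^\top$ and expand $\Gamma_Q^{-1/2}RB=\sum_t\Gamma_Q^{-1/2}(\zeta A)^tB$. By Cauchy–Schwarz, the sum of the first $8Lk$ terms has operator norm at most $\sqrt{8Lk}$. By (3) and the hypothesis, the remainder has norm at most one. The matrix has $p$ columns, so (9) is at most $CpLk$. ∎

*Proof of Corollary 3.2.* Let $\lambda=\sigma^2d/(300\epsilon)^2$. Given the competing procedure's data, the rows of $A$ are independent Gaussians with covariance $\sigma^2(\Sigma_k+\lambda I)^{-1}$.

If $\lambda_{\min}(\Sigma_k)\le\lambda$, then for a bottom eigenvector $w$ the coordinates of $Aw$ have posterior variance at least $45000\,\epsilon^2/d$. The conditional probability of success is then at most $\mathbb P(\chi^2_d\le d/45000)<0.01$. Therefore $\mathbb P(\lambda_{\min}(\Sigma_k)\le\lambda)\le0.02$.

By Markov's inequality, for at least 96% of the draws of $A$ this event has conditional probability at most $1/2$. For these draws $\Lambda_k\ge\lambda/2$, and Theorem 2.1 applies. ∎

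## Appendix D. Algorithm 1 Performance Lemmas

*Proof of Lemma B.1.* We show by induction that the quadratic form of $(V^i)^{-1}$ is at most $i\theta$ on unit vectors in $\ker P_i$. This is vacuous for $i=0$.

By the trace bound, the form of $(V^{i+1})^{-1}$ is at most $\theta$ on a subspace of $\operatorname{range}P_i$ of codimension at most $m_{i+1}$. It remains at most $i\theta$ on $\ker P_i$. For $w_1,w_2$ in these two orthogonal subspaces, its value at $w_1+w_2$ is at most
$$(\sqrt\theta\|w_1\|+\sqrt{i\theta}\|w_2\|)^2\le(i+1)\theta\|w_1+w_2\|^2 .$$
The min-max principle completes the induction, and $m_s=0$. ∎

*Proof of Lemma B.2.* Let $\Pi$ project onto nonnegative frequencies. Comparing coefficients gives
$$Zg(rA)R(\omega)=\Pi\big[g(e^{-\mathrm i\omega})ZR(\omega)\big].$$
The $Q$ term is handled by Bessel's inequality.

For the other term, let $f$ be scalar and put $f_+=\Pi f$. The product $\mathcal Ef_+\overline{(f-f_+)}$ has only positive frequencies, so its integral vanishes. Thus
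$$\int\bar a|f_+|^2=\operatorname{Re}\int\mathcal Ef_+\overline f\le L\Big(\int\bar a|f_+|^2\Big)^{1/2}\Big(\int\bar a|f|^2\Big)^{1/2}.$$
Apply this to each entry of $g(e^{-\mathrm i\omega})ZRB$. ∎

*Proof of Lemma B.3.* (a) By Markov's inequality, all $\|u_t\|$ and $\|\eta_t\|$ are at most $e^{2L}$, except with probability $2Tde^{-4L}$. Now use (1).

(b) Condition on the past of the batch. Let $G$ have columns $r^t\Gamma^{-1/2}x^\eta_{j,t}$, where $x^\eta_{j,t}$ is the fresh response to noise. Summing a geometric series gives $\mathbb EGG^\top\preceq nkI$.

The matrix $\mathbb EG^\top G$ is block diagonal over episodes. For one episode and a unit vector $v\in\mathbb R^N$, extended by zero,
$$\sum_tv_tr^tx^\eta_t=\sum_sr^{s+1}D_s\eta_s,\qquad D_s=\sum_{t\ge0}v_{s+1+t}(rA)^t .$$
The $D_s$ are Fourier coefficients of $(\sum_tv_te^{-\mathrm it\omega})R(\omega)$. By Bessel's inequality and (9) with $Q=I$, we get $\sum_s\|\Gamma^{-1/2}D_s\|_F^2\le\kappa k$. So $\|\mathbb EG^\top G\|\le\kappa k\le nk$. By (F1), the noise contributes at most $CLnk\Gamma$, except with probability $e^{-4L}$.

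By Parseval, the input contributes at most $\int RB(\sum_jU_jU_j^*)B^\top R^*$. At fixed $\omega$, apply (F2) to the real and imaginary parts of the $p\times n$ matrix $[U_j(\omega)]_j$. Since $n\ge p+L^2$, this gives $\sum_jU_jU_j^*\preceq Cn\,a(\omega)I$, except with probability $e^{-cL^2}$. On the event in (a), the left side is $e^{CL}$-Lipschitz in $\omega$. A net of size $e^{CL}$ and (P1) extend the bound to all $\omega$. The two contributions together give (b).

(c) Given the past, $Z_jy_j$ is a Gaussian element of $L^2(I)$. Since $S<k$, the inputs and noise at local times $k\le t<2k$ contribute to $y_j(\omega)$ the independent summand
$$\mathbb E_S[e^{\mathrm i(\omega_I-\omega)S}]\ \zeta R(\omega)\sum_{t=k}^{2k-1}\zeta^t(Bu_t+\eta_t),$$
up to a tail with negligible second moment. The first factor has modulus at least $\cos(\pi/4)$. As $M_I\succeq e^{-CL}I$, the centered part $\xi$ of $Z_jy_j$ satisfies $\mathbb E\|\xi\|^2\ge c\|Z_j\|^2_{M_I}$.

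A Gaussian element satisfies $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2$. By Paley–Zygmund, $\|\xi\|^2\ge\frac12\mathbb E\|\xi\|^2$ with probability at least $1/12$. For any mean $v$, one of $\|v\pm\xi\|$ is at least $\|\xi\|$. So each episode succeeds with conditional probability at least $1/24$.

The martingale Chernoff bound, applied to the first $n'$ marked episodes, gives failure probability $e^{-cn'}$. There are at most $T$ pairs of a batch and an arc, and a union bound completes the proof. ∎

*Proof of Lemma B.4.* Put $q=L^2$ and
$$g_I(z)=\frac qk\sum_{t<k/q}(e^{\mathrm i\omega_I}z)^t .$$
Write $y_j=F_j+y_j^\circ$ for the free and fresh parts. By (2), for $\omega\in I$,
$$F_j(\omega)=R(\omega)\,g_I(rA)^qx_{j,0}+\text{negligible}. \tag{10}$$

**Low rank.** Let $G=\Gamma^{-1/2}g_I(rA)\Gamma^{1/2}$. It is a contraction because $r^2A\Gamma A^\top\preceq\Gamma$. By Lemma B.2 and (9),
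$$\|G\|_F^2\le\kappa k\int|g_I(e^{-\mathrm i\omega})|^2=\kappa q .$$
So $G=G_1+G_2$ with $\operatorname{rank}G_1\le4\kappa q$ and $\|G_2\|\le1/2$. By telescoping, $G^q-G_2^q$ has rank at most $4\kappa q^2$, and $G_2^q$ is negligible.

**Counting.** Let $v_j=(G^q-G_2^q)\Gamma^{-1/2}x_{j,0}$. With sums restricted to the batch, call $(j,I)$ calm if
$$v_j^*\Big(4^{-q}I+\sum_{i<j}v_iv_i^*\Big)^{-1}v_j\le1 .$$
Every other episode at least doubles the determinant of the matrix in parentheses. The $v_j$ have norm at most $e^{CL}$ and span at most $4\kappa q^2$ dimensions. So there are at most $C\kappa q^3=C\kappa L^6$ such episodes.

For a calm pair, $v_j=\sum_{i<j}c_iv_i+2^{-q}v$ with $\sum_i|c_i|^2\le1$ and $\|v\|\le1$. By (10), $F_j=\sum_{i<j}c_iF_i+\text{negligible}$, uniformly on $I$. Hence on $I$,
$$F_jF_j^*\preceq2\sum_{i<j}F_iF_i^*+e^{-cL^2}I .$$

**Decrease of $J$.** Let $C_j=\sum_{I\text{ calm}}\int_Iy_jy_j^*$. Substitute $F_i=y_i-y_i^\circ$, integrate, and use (4) and Lemma B.3(b):
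$$C_j\preceq C\Big(\sum_{i<j}X_i+\sum_{i\le j}X_i^\circ+I\Big)\preceq CL\,V_j .$$
Also $C_j\preceq X_j$ by (4). Therefore
$$V_j^{-1}-V_{j+1}^{-1}\succeq V_j^{-1}-(V_j+C_j)^{-1}\succeq(1+CL)^{-1}V_j^{-1}C_jV_j^{-1}.$$
Multiply by $P$ and $P^\top$ and take traces. ∎

*Proof of Lemma B.5.* Let $M_0=nM$. For this proof only, start the sequence $V_j$ from $M_0$ at the beginning of the round. Take $P=P_0M_0^{1/2}$, where $P_0$ is a projector of rank $m$ chosen before the batch. Apply Lemma B.3(c) with all episodes marked and $n'=n$.

Let $Z_0,J$ be the values at the start of a batch, and let $\Delta$ be the decrease of $J$ during it. On each arc, at least $n/100$ episodes are calm and satisfy $s_{j,I}\ge c\|Z_j\|_{M_I}^2$. So
$$n\|Z_0\|_{M_I}^2\le C\sum_{j\text{ calm}}s_{j,I}+C\sum_j\|Z_j-Z_0\|_{M_I}^2 .$$
Sum over arcs, and use Lemma B.4, (5) and $V_j\succeq M_0$. This gives $\|Z_0\|_{M_0}^2\le CL\Delta$.

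By Cauchy–Schwarz, $J\le\sqrt m\,\|Z_0\|_{M_0}$. So each batch increases $1/J$ by at least $c/(Lm)$, and after $CL^2$ batches $J\le m/(8L)$.

Choose the successive projectors $P_0$ as in Lemma B.1, applied to $M_0^{-1/2}V_jM_0^{-1/2}$ with $\theta=1/(4L)$. After $CL^3\le L^4-1$ batches we have $V_j\succeq2M_0$. Subtract the initial $M_0$. ∎

## Appendix E. Lower Bound

We prove Theorem 2.2, with notation local to this appendix. One state will be reachable only through a narrow-band amplifier. The amplifier also drives other states, which mask the first unless the input lies in the kernel of a hidden matrix. The narrow band allows too few probes to find that kernel.

### E.1 The System

Fix an integer $\ell\ge1+1000/c$, and let $m\to\infty$ through multiples of 8. Constants may depend on $\ell$. Put
$$D=m^{100},\qquad d=\ell m+m/2+2,\qquad h=1/d,\qquad a=1-h,\qquad\gamma=D .$$
The states are $y^1,\dots,y^\ell\in\mathbb R^m$, $\xi\in\mathbb R^{m/2}$ and $z,o\in\mathbb R$. Let $\bar x$ collect all of them except $o$. Omitting the standard Gaussian noise, the dynamics are
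$$\begin{aligned}y^1_{t+1}&=ay^1_t+D^4u^1_t,& y^i_{t+1}&=ay^i_t+hy^{i-1}_t+u^i_t\quad(2\le i\le\ell),\\ \xi_{t+1}&=a\xi_t+D^{-2}Qy^\ell_t+u^\xi_t,& z_{t+1}&=az_t+D^{-4}e_1^\top y^\ell_t,\\ o_{t+1}&=\alpha^\top\bar x_t+u^o_t .\end{aligned}$$
The unknowns are independent: $Q\in\mathbb R^{(m/2)\times m}$ has independent standard Gaussian entries, and $\alpha\sim\mathcal N(0,m^{-6}I)$.

Only $z$ is unactuated, so $p=d-1$. Also $\rho(A)=a$ and $\gamma\|B\|=D^5\le p^{500}$. The $y$ block is a contraction. With probability $1-o(1)$ we have $\|Q\|\le m$ and $\|\alpha\|\le1/m$, and then $\sup_t\|A^t\|\le2$.

### E.2 Proof of Part (a)

The squared norm of the projection of $e_1$ onto $\ker Q$ concentrates at $1/2$. So with probability $1-o(1)$ there is a unit vector $v\in\ker Q$ with $|v_1|\ge1/2$. We first ignore the noise.

At times $1,\dots,p$, the oracle steers the actuated coordinates through $(D/3)e_1,\dots,(D/3)e_p$, and then back to zero. Each input has norm at most $D$. This causes a single forcing of $z$ of size at most $D^{-3}$, which we count with the noise.

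The oracle then applies the impulse $u^1=Dv$, followed by zeros. Let $\tau\ge0$ count steps from the first state affected by the impulse. Then $\xi_\tau=0$ and
$$y^i_\tau=D^5\binom{\tau}{i-1}h^{i-1}a^{\tau-i+1}v,\qquad z_\tau=Dv_1\binom\tau\ell h^{\ell-1}a^{\tau-\ell}.$$
For any $w$ and $\tau\ge1$, the sequence $a^{-\tau}w^\top x_\tau$ is a polynomial of degree at most $\ell$. Its coefficient of $\tau^\ell$ is
$$(w_z+w_o\alpha_z/a)\,Dv_1h^{\ell-1}a^{-\ell}/\ell!\,.$$
Taking an $\ell$-th difference with step $\lfloor(d-1)/\ell\rfloor$ shows that
$$\max_{1\le\tau\le d}|w^\top x_\tau|\ge D\,|w_z+w_o\alpha_z/a|/C .$$

The first phase controls every coordinate of $w$ except $w_z$. Together, the two phases give the $d\times k$ trajectory matrix a smallest singular value of at least $D/C$. They fit in $k=3d$ steps and use energy at most $\gamma^2k$.

With probability $1-o(1)$, the noise changes this matrix by at most $m^4$ in norm. Hence $\lambda_{\min}(\Sigma_k)\ge D\ge p^{90}$. By (F3), the least squares error is at most $C\sqrt{d\log m/D}\le p^{-40}$. ∎

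### E.3 Proof of Part (b)

Here $T\le m^2$. Write $y_t=y_t^\ell$. With probability $1-o(1)$, the stacked inputs and noise satisfy
$$\|u\|_F\le Dm^{3/2},\qquad\|\eta\|_F\le Cm^{3/2}. \tag{11}$$
The first bound is Markov's inequality applied to the energy constraint.

**Step 1: the amplifier output has low rank.** Assume (11). The response of $y$ to the noise and to $u^2,\dots,u^\ell$ has Frobenius norm at most $Dm^3$.

The transfer function from $u^1$ to $y$ is $D^4h^{\ell-1}(s-a)^{-\ell}$. On $|s|=1$ we have $|s-a|\ge h$ and $|s-1|\le2|s-a|$. So the response to $u^1$ has norm at most $D^5m^3$, and its $(\ell-1)$-th differences have norm at most $(2h)^{\ell-1}D^5m^3$.

Divide time into blocks of length $\lfloor d/(2m^{c/2})\rfloor$. By Newton's formula, on each block this response is pointwise within $m^{-c(\ell-1)/2}D^5m^3\le m^3$ of a polynomial of degree less than $\ell$. There are $O(m^{1-c/2})$ blocks. Hence $Y=[y_0,\dots,y_{T-1}]$ has norm at most $D^{5.1}$, and all but $\varrho=o(m)$ of its singular values are at most $D^{1.1}$.

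Build increasing subspaces $\mathcal S_t$, starting from $\{0\}$. At time $t$, adjoin $y_t$ if its distance from the current subspace exceeds $D^{1.5}$. If $s\ge\varrho$ vectors are adjoined, their volume satisfies
$$D^{1.5s}\le D^{5.1\varrho+1.1(s-\varrho)} .$$
So $s\le10\varrho$, and the final subspace $\mathcal S$ has dimension at most $m/8$.

**Step 2: the learner sees $Q$ only on $\mathcal S$.** Let $\Pi_t$ project onto $\mathcal S_t$, so that $\|(I-\Pi_t)y_t\|\le D^{1.5}$ always. Consider a modified experiment in which $Qy_t$ is replaced by $Q\Pi_ty_t$ in the equation for $\xi$.

By the chain rule, the Kullback–Leibler divergence between the two joint laws of $(Q,\alpha,\text{trajectory})$ is at most $T\,\mathbb E\|Q\|^2/(2D)=o(1)$. So the laws are $o(1)$-close in total variation. In particular, (11) and Step 1 hold with probability $1-o(1)$ in the modified experiment.

Let $b_1,b_2,\dots$ be the orthonormal vectors obtained as $\mathcal S_t$ grows. If fewer than $m/8$ arise, complete the list at the end using only the observed data. In the modified experiment, the history that determines $b_i$ depends on $Q$ only through $Qb_1,\dots,Qb_{i-1}$. By rotational invariance, $Qb_1,\dots,Qb_{m/8}$ are therefore independent standard Gaussian vectors in $\mathbb R^{m/2}$.

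By (F2), with probability $1-o(1)$ we have $\|Qb\|\ge\|b\|$ for all $b\in\mathcal S$. Hence there is a vector $g$ with $\|g\|\le1$ and $g^\top Qb=e_1^\top b$ for all $b\in\mathcal S$.

**Step 3: an unexcited direction.** Define $w$ by $w^\top\bar x=z-D^{-2}g^\top\xi$, so that $\|w\|\ge1$. In the modified experiment,
$$w^\top\bar x_{t+1}=a\,w^\top\bar x_t+D^{-4}e_1^\top(I-\Pi_t)y_t-D^{-2}g^\top(u^\xi_t+\eta_t^\xi)+\eta_t^z .$$
By (11), the forcing sequence has norm at most $Cm^{3/2}$. The filter has gain $d$, so $\sum_{t<T}(w^\top\bar x_t)^2\le m^6$.

Let $\bar\Sigma=\sum_{t<T}\bar x_t\bar x_t^\top$. The event $\lambda_{\min}(\bar\Sigma)\le m^6$ depends only on the trajectory, so it also has probability $1-o(1)$ in the true experiment. It implies $\lambda_{\min}(\Sigma_T)\le p^6$.

Finally, given $Q$ and the data, $\alpha$ is Gaussian with covariance $(m^6I+\bar\Sigma)^{-1}$. On the event above, its variance in some direction is at least $m^{-6}/2$. Every estimate of $\alpha$ then has error at least $m^{-4}\ge p^{-4}$, with conditional probability $1-O(1/m)$. Since $\alpha^\top$ is part of a row of $A$, the same bound holds for $\|\hat A-A\|$. ∎
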